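# Storage capacity of threshold networks with many outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many examples can always be stored by a linear threshold network with $n$ inputs, one hidden layer of $h$ units and $s$ outputs, when $\log h\ll s\ll h\ll n$. The largest $m$ such that every assignment of outputs to every $m$ inputs in general position can be implemented is $(\frac12+o(1))\,n(h/s)\log_2(h/s)$. This is half the counting bound of Mitchison and Durbin. Under the same conditions, random outputs on Gaussian inputs have the same capacity to first order. For all $s\le h\le n$, the capacity in general position is found to within a constant factor.

## 1. Introduction

Our starting point is the paper of Shawe-Taylor and Anthony [16], who bounded the sample size needed to train a feedforward threshold network by a quantity which does not involve the number of outputs. They compared this with the number of examples in general position which a network with one hidden layer can always classify, and suggested that the two quantities part company when there are several outputs. They did not determine the second quantity, and it is the subject of the present paper.

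Suppose that the network has $n$ inputs, $h$ hidden units and $s$ outputs, with $s\le h\le n$, and put $t=h/s$. For one output, Baum [3] showed that about $nh$ examples in general position can always be stored, which is one bit for each weight. Giving each of $s$ outputs its own hidden units therefore stores about $nt$ examples. In the other direction, Mitchison and Durbin [10] extended the counting argument of Cover [6] to obtain an upper bound of about $nt\log_2t$ for large $t$, which holds even if only half of all assignments need be implemented. To our knowledge this logarithmic gap has remained open.

Later work has mostly concerned one output or other architectures. Sakurai [14] obtained a logarithmic factor for one output on specially chosen inputs. For committee machines on random inputs there are non-rigorous replica predictions [20] and, in the tree-like case, rigorous upper bounds [17]. Montanari and Zhou [11] bound the capacity of two-layer networks under a margin condition. Vershynin [19] determines that of deep networks on separated inputs, up to logarithmic factors.

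The main result of this paper is that neither of the two classical bounds is sharp. If $s/\log h$, $h/s$ and $n/h$ all tend to infinity, then the number of examples in general position which can always be stored is

$$\left(\tfrac12+o(1)\right)\frac{nh}{s}\log_2\frac hs .$$

Thus a network with many outputs is *guaranteed* to store about $\frac12\log_2t$ bits for each weight, where a network with one output can guarantee only one. The same formula holds for random outputs on Gaussian inputs, so in this range random data are asymptotically the hardest data in general position.

The lower bound is a short construction in which the hidden units work in parallel pairs. Almost all the work lies in showing that no network does better. We prove that, on a Gaussian sample of the relevant size, the number of output assignments is at most roughly the square root of the classical estimate. The reason is that only about half of the hidden weights need be specified accurately.

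It is natural to attempt this through the stability of a threshold function under noise [12], but with many outputs that is not enough. There are $e^{\Theta(sm)}$ essentially different networks on $m$ examples, so even an event of probability $e^{-s}$ may be made to occur at a fixed proportion of the examples. Stability estimates for individual outputs are much too weak to exclude this. We show instead that rough knowledge of the hidden layer confines the whole output vector to a list of $e^{o(s)}$ possibilities, with a failure probability smaller than $e^{-Cs}$ for every constant $C$. No restriction is placed on the weights.

Section 2 gives the definitions and the construction, and section 3 collects the inequalities we need. Section 4 proves the result on lists. In section 5 we use it to bound the number of output assignments and to find the capacity, with and without an allowance for errors. Section 6 contains conclusions and open questions.

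## 2. Capacity of multiple-output networks

On input $x\in\mathbb R^n$, hidden unit $j$ has *field* $\langle w_j,x\rangle$. Its state $\sigma_j$ is 1 if the field exceeds the threshold $b_j$, and 0 otherwise. The output layer consists of vectors $a_0,\dots,a_h\in\mathbb R^s$. It forms

$$f=a_0+\sum_{j=1}^h a_j\sigma_j ,$$

and the output $F\in\{0,1\}^s$ records which coordinates of $f$ are positive. For $X=(x_1,\dots,x_m)$, let $\Delta(X)$ be the number of distinct assignments $(F(x_1),\dots,F(x_m))$ as the weights and thresholds vary.

The sample $X$ is in *general position* if any $n+1$ or fewer of its points are affinely independent. The *capacity* $M=M(n,h,s)$ is the largest $m$ such that $\Delta(X)=2^{sm}$ for every $X$ in general position. The *Gaussian capacity* $M_G$ is the largest $m$ such that $\mathbb E\Delta(X)\ge\frac12 2^{sm}$ when the $x_i$ are independent standard Gaussian vectors. Both properties are inherited by smaller values of $m$, and $M\le M_G$.

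The following construction combines the slabs of Baum [3] with the device, familiar from Lupanov's circuit synthesis [8], of grouping the rows of a table by their values on a short block.

**Lemma 2.1.** *Let $X$ be in general position. Suppose that the outputs are divided into $q$ blocks, and that on each block the $m$ target vectors take at most $p$ distinct values. Then $2q(m/n+p)$ hidden units suffice to implement the targets.*

*Proof.* Any group of at most $n$ sample points lies on a hyperplane $\langle w,x\rangle=b$ which contains no other sample point. Take two units with weight vector $w$ and with thresholds just below and just above $b$. On the sample, the difference of their states is the indicator of the group.

For each block, divide the sample into at most $m/n+p$ groups, each having at most $n$ points and a common target value on the block. Give each group such a pair of units. Let their outgoing vectors be $v$ and $-v$, where $v$ is the common value on the block and is zero elsewhere. With $a_0=0$, the vector $f$ equals the target at every sample point. □

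This already gives the order of magnitude of the capacity.

**Proposition 2.2.** *For all $1\le s\le h\le n$, we have $M=\Theta\big(n\min\{h,\ t\log_2(2t)\}\big)$, where $t=h/s$.*

*Proof.* One hidden unit for each output gives $M\ge n+1$, which is enough when $t<16$. Otherwise use blocks of length at most $b=\min\{s,\lfloor\log_2(t/8)\rfloor\}$. We may take $q\le2s/b$ and $p\le t/8$ in lemma 2.1, so $M\ge\lfloor ntb/8\rfloor$.

Along a sample on the curve $(u,u^2,\dots,u^n)$, each hidden unit changes state at most $n$ times. Alternating targets therefore give $M\le nh+1$. Finally, lemma 4.1 of [16] and Sauer's lemma [15] give

$$\Delta(X)\le\big(em/(n+1)\big)^{(n+1)(h+s)}\qquad(m\ge n+1),$$

from which $M=O(nt\log_2(2t))$. □

## 3. Gaussian and matrix inequalities

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm and $\preceq$ for the positive semidefinite order. The first result we quote is the geometric Brascamp–Lieb inequality, in its Gaussian form.

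**Theorem 3.1.** [1, 2] *Let $x$ be a standard Gaussian vector. Let $P_i$ be orthogonal projections and $c_i>0$ numbers with $\sum c_iP_i\preceq I$. Then for non-negative functions $g_i$,*

$$\mathbb E\prod_i g_i(P_ix)^{c_i}\le\prod_i\big(\mathbb E g_i(P_ix)\big)^{c_i}.$$

The usual statement has $\sum c_iP_i=I$. Ours follows by adding terms with $g_i=1$.

If $\chi_i$ is a $[0,1]$-valued function of $P_ix$ and $Y=\sum c_i\chi_i$, then the choice $g_i=e^{\lambda\chi_i}$ gives, for all real $\lambda$ and all $u>0$,

$$\mathbb Ee^{\lambda Y}\le\exp\big((e^\lambda-1)\mathbb EY\big),\qquad \mathbb P(Y\ge u)\le(e\,\mathbb EY/u)^u. \tag{1}$$

If a Gaussian vector has correlation matrix at most $CI$, its standardized coordinates can be written as $\langle u_j,x\rangle$, with unit vectors satisfying $\sum u_ju_j^T\preceq CI$. Hence theorem 3.1 and (1) apply to functions of its single coordinates, with $c_j=1/C$.

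The second result is the theorem of Marcus, Spielman and Srivastava.

**Theorem 3.2.** [9, corollary 1.5] *Suppose that $\sum v_jv_j^T=I$ and $|v_j|^2\le\epsilon$ for all $j$. For every positive integer $r$, the indices can be divided into $r$ parts, on each of which $\|\sum v_jv_j^T\|\le(r^{-1/2}+\epsilon^{1/2})^2$.*

We use it through the following lemma. A similar passage to a complementary projection appears in [5].

**Lemma 3.3.** *Let $\Sigma$ be a correlation matrix with $\sum_{l\ne j}\Sigma_{jl}^2\le1/(100r^3)$ for every $j$, and give the indices non-negative weights. Then there is a set $T$, omitting at most a fraction $1/r$ of the total weight, whose principal submatrix satisfies $\Sigma_T\succeq I/(4r)$.*

*Proof.* Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues below $\frac12$. Since $P\preceq4(\Sigma-I)^2$, each column of $P$ has squared length at most $1/(25r^3)$. Apply theorem 3.2 to these columns in the range of $P$, and let $T$ be the complement of the lightest part. For $v$ supported on $T$,

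$$|Pv|^2\le\frac{r-1}{r}\Big(1+\frac1{5r}\Big)^2|v|^2\le\Big(1-\frac1{2r}\Big)|v|^2 .$$

Hence $v^T\Sigma v\ge\frac12|v-Pv|^2\ge|v|^2/(4r)$. □

## 4. Predicting the outputs from approximate fields

Fix $0<\delta<\frac12$. Call a covariance matrix with positive diagonal *admissible* if its correlation matrix $\Sigma$ satisfies

$$\Sigma\preceq3I,\qquad|\Sigma_{jl}|\le1-\delta\quad(j\ne l).$$

From now on $t=h/s$ is large, and

$$L=\ln t,\qquad\rho=L^{-3}.$$

In this section $c$ and $C$ denote positive constants depending at most on $\delta$. The notation $o(1)$ refers to $t\to\infty$, uniformly in everything except $\delta$, and in particular uniformly in $s$. A set has *few* members if it has at most $e^{o(s)}$. An event is *negligible* if its probability is at most $e^{-\omega s}$, where $\omega\to\infty$ in the same uniform sense. A union of $e^{O(s)}$ uniformly negligible events is negligible.

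**Theorem 4.1.** *Suppose that the vector of hidden fields is $G=U+Z$, where $U$ and $Z$ are independent centred Gaussian vectors in $\mathbb R^h$. Suppose also that, for some admissible $Q$,*

$$\operatorname{Cov}G\succeq Q,\qquad\operatorname{Cov}Z\preceq\rho^2Q .$$

*Then for any thresholds and any output layer there is a list $\mathcal L(U)\subseteq\{0,1\}^s$, with few members, such that the event $F\notin\mathcal L(U)$ is negligible.*

The proof occupies the rest of the section. We choose a metric on $\mathbb R^s$ in which $U$ confines $f$ to few small balls. We then show that $f$ is very unlikely to be near a place where many outputs change at once.

### 4.1. Normalization

Rescale the fields so that $Q=\Sigma$. We may write $U=G_0+U'+Z'$, with independent Gaussian terms of covariances $\operatorname{Cov}G-\Sigma$, $(1-\rho^2)\Sigma$ and $\rho^2\Sigma-\operatorname{Cov}Z$. Given these three terms, the law of $G$ depends only on $U$. A list formed from $G_0$ and $U'$ is therefore no better than the list, of the same size, of the most likely outputs given $U$. So we may condition on $G_0$, absorb it in the thresholds, and assume that

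$$\operatorname{Cov}G=\Sigma,\qquad\operatorname{Cov}Z=\rho^2\Sigma.$$

Put

$$K=\ln\ln L,\qquad\tau=L^{-2},\qquad S=K/\tau .$$

Let $\varphi_j=e^{-b_j^2/2}$ if $|b_j|\le L$, and $\varphi_j=0$ otherwise.

Decrease the coordinates of $a_0$ slightly, so that no output changes and no coordinate of $f$ can be zero. For each output add $\lceil2S\rceil$ hidden units, with independent standard Gaussian fields and zero thresholds. Join them to that output alone, by a weight $\epsilon_0>0$ so small that no output ever changes. The enlarged matrix $\Sigma$ is admissible, and there are at most $2ts$ units in all. The new fields are independent of the old ones and do not affect $F$, so it is enough to treat the enlarged network.

For positive definite $s\times s$ matrices $\Lambda$, consider

$$S\ln\det\Lambda-\sum_j\varphi_j\ln(1+a_j^T\Lambda a_j).$$

Because of the added units, Hadamard's inequality bounds this above by $S\ln\det\Lambda-2S\ln\det(I+\epsilon_0^2\Lambda)$. The bound tends to $-\infty$ if any eigenvalue tends to $0$ or $\infty$, so a maximizer exists. Replace $f$ and all the $a_j$ by their images under its square root. The vanishing of the derivative at the maximizer now reads

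$$\sum_j\varphi_j\frac{a_ja_j^T}{1+|a_j|^2}=SI. \tag{2}$$

Writing $\mu_j=|a_j|^2/(1+|a_j|^2)$, we have $\sum\varphi_j\mu_j=Ss$. The outputs are now the signs of $s$ linearly independent linear forms in $f$.

We work at the two scales $v=\rho$ and $v=\tau$. At scale $v$, write $G=U^v+vZ^v$, where $U^v\sim N(0,(1-v^2)\Sigma)$ and $Z^v\sim N(0,\Sigma)$ are independent. Set

$$\beta_j=\frac{b_j-U_j^v}{v},\qquad\nu_j=\frac{\mu_j}{1+\beta_j^2}\,\mathbf 1[|\beta_j|\le L],$$

so that $\sigma_j=\mathbf 1[Z_j^v>\beta_j]$. Since $vL\le1/L$, the density of $\beta_j$ on $[-L,L]$ lies between $cv\varphi_j$ and $Cv(\varphi_j+t^{-2})$. Consequently

$$\mathbb E\sum_j\nu_j\mathbf 1[|\beta_j|\ge u]\le\frac{CvSs}{1+u}\qquad(u\ge0). \tag{3}$$

If a sum of this kind has mean at most $\epsilon s$ with $\epsilon=o(1)$, then by (1) it is at most $s/\sqrt{\ln(1/\epsilon)}=o(s)$ outside a negligible event.

### 4.2. Covering by few balls

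**Lemma 4.2.** *At either scale, condition on $U^v$, and let $D$ be a set of units with $\sum_{j\in D}\nu_j=o(s)$. Then there is a set of few points such that, outside a conditionally negligible event, $\sum_{j\in D}a_j\sigma_j$ is within $\sqrt s$ of one of them.*

*Proof.* Suppose that $\sum_D\nu_j\le\epsilon s$, where $1/L\le\epsilon=o(1)$. Put $\gamma_j=1+\beta_j^2$, and let $\chi_j$ indicate that $\sigma_j$ takes its less likely value. Then $\mathbb P(\chi_j=1)\le e^{-\beta_j^2/2}$, and so

$$\mathbb Ee^{\gamma_j\chi_j/4}\le1+2e^{-\gamma_j/4}. \tag{4}$$

Let $D_1$ consist of the $j\in D$ with $|a_j|>1$ or $|\beta_j|>L$, and let $D_2=D\setminus D_1$.

If $j\in D_1$ and $|\beta_j|\le L$, then $1/\gamma_j\le2\nu_j$. Using $e^{-u}\le1/u$, we find

$$\sum_{D_1}e^{-\sqrt\epsilon\,\gamma_j}\le2\sqrt\epsilon\,s+2ts\,e^{-L^{3/2}}\le3\sqrt\epsilon\,s .$$

By (4) and theorem 3.1, it follows that $\mathbb E\exp(\frac1{12}\sum_{D_1}\gamma_j\chi_j)\le e^s$. Hence $\sum_{D_1}\gamma_j\chi_j\le\epsilon^{-1/4}s$ outside a negligible event. The number of binary vectors satisfying this inequality is at most

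$$e^{\epsilon^{1/4}s}\prod_{D_1}\big(1+e^{-\sqrt\epsilon\,\gamma_j}\big)=e^{o(s)} .$$

So the sum over $D_1$ takes one of few values, outside a negligible event.

Since $\chi_j=\chi_j^2$, inequality (4) also shows that $\sigma_j-\mathbb E\sigma_j$ is sub-Gaussian with variance parameter $C/\gamma_j$. Put $Y=\sum_{D_2}a_j(\sigma_j-\mathbb E\sigma_j)$. Theorem 3.1 gives, for all $z\in\mathbb R^s$,

$$\mathbb Ee^{\langle z,Y\rangle}\le\exp(Cz^TBz),\qquad B=\sum_{D_2}a_ja_j^T/\gamma_j,\qquad\operatorname{tr}B\le2\epsilon s .$$

Use an orthonormal basis in which $B$ is diagonal. Every sign vector $z$ then has $z^TBz=\operatorname{tr}B$. Taking a union over the sign vectors, the probability that the $\ell_1$ norm of $Y$ exceeds $\epsilon^{1/4}s$ is at most $2^s\exp(-cs/\sqrt\epsilon)$, which is negligible. Otherwise, rounding each coordinate towards zero moves $Y$ by at most $\sqrt s$, to an integer vector of $\ell_1$ norm at most $\epsilon^{1/4}s$. There are few such vectors, and the lemma follows. □

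### 4.3. Avoiding subspaces

**Lemma 4.3.** *Let $k=\lceil s/\sqrt{\ln K}\rceil$. For every subspace $H\subset\mathbb R^s$ of codimension $k$, the event $\operatorname{dist}(f,H)\le2\sqrt s$ is negligible.*

*Proof.* We work at scale $\tau$, where $\tau S=K$. The proof has three steps.

*Step 1: finding a well-conditioned set of units.* Let

$$N=\{j:|\beta_j|\le K^2\},\qquad e_j=\sum_{l\in N\setminus\{j\}}\Sigma_{jl}^2 .$$

We claim that, outside a negligible event depending on $U^\tau$,

$$\sum_j\nu_j\le CKs,\qquad\sum_{j\notin N}\nu_j=o(s),\qquad\sum_{j\in N}\mu_je_j\le s/K^5. \tag{5}$$

The first two statements follow from (1) and (3).

For the third, note that $\sum_l\Sigma_{jl}^2=(\Sigma^2)_{jj}\le3$. Also $\mathbb P(l\in N\mid U_j^\tau)\le C\tau K^2$ for $l\ne j$, because $|\Sigma_{jl}|\le1-\delta$. The sum in question therefore has mean at most

$$C(\tau K^2Ss)(\tau K^2)=C\tau K^5s.$$

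Write the standardized coordinates of $U^\tau$ as $\langle u_j,x\rangle$, and let $P_{jl}$ project onto the span of $u_j$ and $u_l$. Then $\delta P_{jl}\preceq u_ju_j^T+u_lu_l^T$, so that

$$\sum_{j\ne l}\frac{\delta\,\Sigma_{jl}^2}{18}P_{jl}\preceq\frac13\sum_ju_ju_j^T\preceq I .$$

We may thus apply (1) to the functions $\mu_j\mathbf 1[j,l\in N]$. The third statement fails with probability at most $(C\tau K^{10})^{cs/K^5}$. This is negligible, since $\ln(1/\tau)=2e^K$.

Condition on a value of $U^\tau$ satisfying (5), and put $r=\lceil K^{3/2}\rceil$ and $\kappa=1/(4r)$. Remove from $N$ the units with $e_j>1/(100r^3)$. Their total $\nu$-weight is at most $100r^3s/K^5=o(s)$. Apply lemma 3.3 to the remaining units, losing a further weight of at most $CKs/r=o(s)$. We obtain a set $T$, with complement $D$ in the set of all units, such that

$$\Sigma_T\succeq\kappa I,\qquad\sum_{j\in D}\nu_j=o(s).$$

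*Step 2: passing to characteristic functions.* Let $f_T=\sum_Ta_j\sigma_j$. Let $\Pi$ be the projection onto $H^\perp$, and let $\xi$ be an independent standard Gaussian vector in $H^\perp$. For each $z\in H^\perp$, still conditionally on $U^\tau$,

$$\mathbb P\big(|\Pi f_T-z|\le3\sqrt s\big)\le e^{9s/2}\,\mathbb Ee^{-|\Pi f_T-z|^2/2}\le e^{9s/2}\,\mathbb E_\xi\big|\mathbb Ee^{\mathrm i\langle\xi,f_T\rangle}\big|. \tag{6}$$

Write the restriction of $Z^\tau$ to $T$ as $Y+\sqrt\kappa\,g$, where $g$ is standard Gaussian and independent of $Y\sim N(0,\Sigma_T-\kappa I)$. Given $Y$, the states in $T$ are independent. If $|Y_j-\beta_j|\le\sqrt\kappa$, then both values of $\sigma_j$ have probability at least $c$. In that case unit $j$ contributes to the characteristic function a factor of modulus at most $e^{-cd_j}$, where

$$d_j=\sin^2(\langle\xi,a_j\rangle/2).$$

When $|\beta_j|\le1$, the condition on $Y_j$ has probability at least $c\sqrt\kappa$. The correlation matrix of $Y$ is at most $4I$, so (1), with negative $\lambda$, gives

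$$\big|\mathbb Ee^{\mathrm i\langle\xi,f_T\rangle}\big|\le\psi_T(\xi),\qquad\text{where}\quad\psi_J(\xi)=\exp\Big(-c_1\sqrt\kappa\sum_{j\in J,\ |\beta_j|\le1}d_j\Big)$$

and $c_1>0$ is a constant. Apply lemma 4.2 to $D$, and apply (6) once for each of the resulting points. This shows that the conditional probability of $\operatorname{dist}(f,H)\le2\sqrt s$ is at most $e^{5s}\mathbb E_\xi\psi_T$ plus a negligible term.

Next we remove the dependence on $T$. Each $\psi_J$ is the characteristic function of a symmetric compound Poisson vector $Y_J$ in $H^\perp$, and $\mathbb E_\xi\psi_J=\mathbb Ee^{-|Y_J|^2/2}$. Taking $Y_T$ and $Y_D$ independent and using their symmetry,

$$\mathbb E_\xi(\psi_T\psi_D)=\mathbb E\Big(e^{-|Y_T|^2/2}e^{-|Y_D|^2/2}\cosh\langle Y_T,Y_D\rangle\Big)\ge\mathbb E_\xi\psi_T\;\mathbb E_\xi\psi_D .$$

Now $\mathbb E_\xi d_j\le\min(1,|a_j|^2)\le2\mu_j$, and $\mu_j\le2\nu_j$ when $|\beta_j|\le1$. Jensen's inequality therefore gives $\mathbb E_\xi\psi_D\ge e^{-s}$.

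The product $\psi_T\psi_D$ involves all the units and does not depend on the choice of $T$. We average it over $U^\tau$, using (1) and the bound $\mathbb P(|\beta_j|\le1)\ge c\tau\varphi_j$. Up to a negligible term, we obtain

$$\mathbb P\big(\operatorname{dist}(f,H)\le2\sqrt s\big)\le e^{6s}\,\mathbb E_\xi\exp\Big(-\frac{K_1}{S}\sum_j\varphi_jd_j\Big), \tag{7}$$

where $K_1=c\sqrt\kappa\,K$ is of order $K^{1/4}$.

*Step 3: estimating the integral.* As in [1, 13], we apply the Brascamp–Lieb inequality to the Fourier integral. Put $p_j=|\Pi a_j|$, omit the terms with $\varphi_jp_j=0$, and set

$$c_j=\frac{\varphi_jp_j^2}{S(1+|a_j|^2)} .$$

By (2), the projections onto the vectors $\Pi a_j$, with coefficients $c_j$, sum to $\Pi$. In particular $\sum c_j=k$. Since $\varphi_j/S\ge c_j(1+p_j^{-2})$, theorem 3.1 bounds the expectation in (7) by $\prod_jI(p_j)^{c_j}$, where

$$I(p)=\mathbb E\exp\big(-K_1(1+p^{-2})\sin^2(pg/2)\big),\qquad g\sim N(0,1).$$

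Divide the line into intervals of length $2\pi/p$ centred at the points $2\pi l/p$, $l\in\mathbb Z$. On interval $l$ the Gaussian density is at most $e^{-\pi^2l^2/(2p^2)}$, and $\sin^2(pg/2)\ge p^2(g-2\pi l/p)^2/\pi^2$. Hence

$$I(p)\le\frac{C}{\sqrt{K_1(1+p^2)}}\sum_le^{-\pi^2l^2/(2p^2)}\le\frac{C}{\sqrt{K_1}} .$$

The right-hand side of (7) is therefore at most

$$e^{6s}(CK^{-1/8})^k\le\exp\big(6s-cs\sqrt{\ln K}\big),$$

which is negligible. □

### 4.4. Forming the list

*Proof of theorem 4.1.* Call the common kernel of any $k$ of the $s$ output forms a *flat*. There are at most $2^s$ flats. By lemma 4.3, outside a negligible event, $f$ is further than $2\sqrt s$ from all of them.

A convex set which meets no flat carries few output vectors. To see this, suppose that it realizes all $2^k$ patterns on some $k$ outputs, and choose a point for each pattern. The convex hull of their images under these $k$ forms contains the origin, since no linear form can be positive at a point of every sign pattern. So the set meets a flat. Otherwise, Sauer's lemma bounds the number of output vectors by $\sum_{l<k}\binom sl=e^{o(s)}$.

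Now work at scale $\rho$. Since $\rho S=K/L=o(1)$, inequality (3) shows that $\sum_j\nu_j=o(s)$ outside a negligible event. Lemma 4.2 then provides few balls of radius $\sqrt s$, depending on $U^\rho$, which contain $f$ outside a further negligible event. Discard the balls which meet a flat, and list all the output vectors which occur in the others. The list has few members. If $f$ lies in a discarded ball, then it is within $2\sqrt s$ of a flat, so the list fails only on a negligible event. □

## 5. The capacity with many outputs

In this section $t\to\infty$ and $n/h\to\infty$. We keep $\delta$, $L$ and $\rho$ as before, and put

$$\lambda=\frac1{2(1-\delta)},\qquad\theta=\frac1{tL^2},\qquad\eta=\frac{\theta\rho}{t}.$$

Thus $\ln(1/\theta)=(1+o(1))L$ and $\ln(1/\eta)=O(L)$.

The factor $\frac12$ in the capacity comes from the next lemma. Like (2), it is a regularized form of the isotropic position of Barthe [2] and Forster [7].

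**Lemma 5.1.** *Let $B$ be an $h\times h$ matrix with unit columns. There is a positive definite $\Gamma\preceq I$ such that $B^T\Gamma B+\theta^2I$ is admissible and*

$$\tfrac12\ln\det\Gamma^{-1}\le(\lambda+o(1))hL .$$

*Proof.* Let $B_j$ be the columns of $B$. Among positive definite $\Gamma\preceq I$, maximize

$$\ln\det\Gamma-\lambda\sum_j\ln(B_j^T\Gamma B_j+\theta^2).$$

The maximum exists, since the sum is bounded. Comparison with $\Gamma=I$ gives $\ln\det\Gamma^{-1}\le\lambda h\ln(1+\theta^{-2})$, which is the required inequality.

Put $u_j=\Gamma^{1/2}B_j/(B_j^T\Gamma B_j+\theta^2)^{1/2}$. For a unit vector $v$ and small $\epsilon>0$, the matrix $\Gamma^{1/2}(I-\epsilon vv^T)\Gamma^{1/2}$ is feasible. Differentiating at $\epsilon=0$ gives $\lambda\sum_j\langle u_j,v\rangle^2\le1$. The Gram matrix of the $u_j$ therefore has norm at most $2(1-\delta)$. For $j\ne l$ and a suitable sign,

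$$4|\langle u_j,u_l\rangle|\le|u_j\pm u_l|^2\le4(1-\delta).$$

The correlation matrix of $B^T\Gamma B+\theta^2I$ is this Gram matrix plus a diagonal matrix with entries in $[0,1]$. Both conditions for admissibility follow. □

Consider pairs $(A,R)$, where $A$ is an $n\times h$ matrix and $R$ is an $h\times h$ positive semidefinite matrix. Call such a pair a *sketch* if there is an admissible $Q$ with

$$R\preceq\rho^2Q,\qquad Q\preceq A^TA+R+\theta^2I .$$

A *completion* of the sketch is a matrix $A+A_\perp$ with $A^TA_\perp=0$ and $A_\perp^TA_\perp=R$.

**Lemma 5.2.** *There is a family of at most $\exp((\lambda+o(1))nhL)$ sketches, each with $e^{O(nhL)}$ designated completions, with the following property. Every $n\times h$ matrix $W$ with unit columns is within $3\eta$, column by column, of a designated completion.*

*Proof.* We use two standard facts. First, a ball of radius $u\sqrt p$ in $\mathbb R^p$, with $u\ge1$, contains at most $(Cu)^p$ integer points. Secondly, the entries of any $p\times h$ matrix with $p\ge h$ can be rounded to adjacent integers with an error of operator norm at most $C\sqrt p$. For this, round them independently and without bias, and apply [18, theorem 4.4.5].

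Write $W=VB$, where $V$ has $h$ orthonormal columns, and take $\Gamma$ from lemma 5.1. After a change of basis, $\Gamma$ is diagonal. Round $(C\sqrt n/\rho)V\Gamma^{-1/2}$ to an integer matrix $J$. Let $E$ be an $h$-dimensional subspace, determined by $J$, which contains its columns, and let $P$ project onto $E^\perp$. If $C$ is large enough, then $\|PV\Gamma^{-1/2}\|\le\rho/4$, and so

$$W^TPW\preceq(\rho^2/16)B^T\Gamma B. \tag{8}$$

Column $l$ of $J$ has length at most $\sqrt n\,e^{k_l}$, where the $k_l$ are non-negative integers with

$$\sum_lk_l\le h\ln(C/\rho)+\tfrac12\ln\det\Gamma^{-1}\le(\lambda+o(1))hL .$$

There are $O(L)^h$ such sequences of integers. Hence there are at most $\exp((\lambda+o(1))nhL)$ possibilities for $J$.

Write $W=V_1B_1+V_2B_2$, where now $B_1$ and $B_2$ denote $h\times h$ matrices. Here the columns of $V_1$ are a fixed orthonormal basis of $E$, and $V_2$ has $h$ orthonormal columns in $E^\perp$. The Frobenius norms of $B_1$ and $B_2$ are at most $\sqrt h$. Round them, on a grid of spacing $c\eta/\sqrt h$, to matrices $B_1'$ and $B_2'$, with errors of operator norm at most $\eta$. The number of possible results is

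$$(C/\eta)^{2h^2}=e^{O(h^2L)}=e^{o(nhL)}.$$

Put $A=V_1B_1'$, $R=B_2'^TB_2'$ and $Q=\frac12(B^T\Gamma B+\theta^2I)$. Then $W'=A+V_2B_2'$ is a completion of $(A,R)$, and $\|W-W'\|\le2\eta$. By (8),

$$R\preceq2W^TPW+2\eta^2I\preceq\rho^2Q .$$

Also

$$2Q\preceq W^TW+\theta^2I\preceq2W'^TW'+(8\eta^2+\theta^2)I\preceq2(A^TA+R+\theta^2I).$$

So $(A,R)$ is a sketch, and the number of sketches obtained is as stated.

Finally, for each sketch designate a maximal $\eta$-separated set of completions, the distance being the largest length of a column of the difference. The columns of $A_\perp$ have length at most 2, so this set has at most $(5/\eta)^{nh}$ members. □

We can now bound the number of output assignments. For $m$ of order $ntL$, the counting estimate used in proposition 2.2 gives $\ln\Delta(X)\le(1+o(1))nhL$.

**Theorem 5.3.** *Fix $C_0>0$. Suppose that $t=h/s\to\infty$ and $n/h\to\infty$, with no other restriction on $s\ge1$. Let $X$ consist of $m\le C_0nt\ln t$ independent standard Gaussian points. Then with probability tending to 1,*

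$$\log_2\Delta(X)\le\left(\tfrac12+o(1)\right)nh\log_2t .$$

*Proof.* Adding points cannot decrease $\Delta$, so we take $m=\lfloor C_0ntL\rfloor$. Then $sm$ has the same order as $nhL$.

*Step 1: regularity of the sample.* With probability tending to 1, every $|x_i|\le2\sqrt n$, and the matrix with rows $x_i$ has norm at most $2\sqrt m$. Assume that this is so. On the sample, every hidden unit can then be represented with $|w|=1$ and $|b|\le3\sqrt n$. Moreover, changing $w$ and $b$ by $O(\eta)$ changes the numbers $\langle w,x_i\rangle-b$ by amounts $\theta\epsilon_i$ with

$$\sum_i\epsilon_i^2=O(m\eta^2/\theta^2)=o(nL). \tag{9}$$

We claim that, with probability tending to 1, every slab $|\langle w,x\rangle-b|\le\theta L$ with $|w|=1$ contains $o(nL)$ sample points. Take an $\eta$-net of the pairs $(w,b)$, of size $e^{O(nL)}$. For each of its members, the slab of twice the width contains $O(n)$ points on average. The probability that it contains more than $nL/\sqrt{\ln L}$ points is at most $\exp(-cnL\sqrt{\ln L})$. A union bound and (9) prove the claim.

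*Step 2: a small family of output layers.* Let $m_0=\lceil hL\rceil$. Consider the sequences of $m_0$ pairs in $\{0,1\}^h\times\{0,1\}^s$ which can be implemented by an output layer, and for each of them fix one such layer. This gives a family $\mathcal T$ of at most $2^{2hm_0}=e^{o(nhL)}$ layers.

Given any network, draw $m_0$ of the sample points uniformly with replacement, and record their hidden states and outputs. Each output is a threshold function of the hidden state, from a class of VC dimension $h+1$. Since $m_0/h\to\infty$, the basic learning theorem [4] shows that the corresponding member of $\mathcal T$ has expected error $o(1)$ on each output, for the uniform distribution on the sample. Hence some member of $\mathcal T$, applied to the true hidden states, gives all but $o(sm)$ of the $sm$ output bits correctly.

*Step 3: lists for noisy networks.* A *description* consists of a sketch from lemma 5.2, a vector of thresholds from a grid of spacing $\eta$ in $[-3\sqrt n,3\sqrt n]$, and a member of $\mathcal T$. There are at most $\exp((\lambda+o(1))nhL)$ descriptions.

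A description, together with a designated completion $W'=A+A_\perp$, defines a *noisy network*. Its hidden fields on example $i$ are

$$W'^Tx_i+\theta\zeta_i=(A^Tx_i+\theta\zeta_i)+A_\perp^Tx_i ,$$

where $\zeta=(\zeta_1,\dots,\zeta_m)$ consists of further independent standard Gaussian vectors in $\mathbb R^h$. Under the joint law of $x_i$ and $\zeta_i$, the two terms on the right are independent and satisfy the hypotheses of theorem 4.1. Their laws depend only on the sketch. We thus obtain, for each example, a list with few members which is determined by the description, $x_i$ and $\zeta_i$. It does not depend on the completion.

For a fixed noisy network, the outputs fall outside their lists independently, each with probability at most $e^{-\omega s}$, where $\omega\to\infty$. The probability of more than $m/\sqrt\omega$ failures is at most $2^m\exp(-\sqrt\omega\,sm)$. Call $(X,\zeta)$ *good* if no noisy network has that many failures. There are only $e^{O(sm)}$ noisy networks, so $(X,\zeta)$ is good with probability at least $1-e^{-2sm}$. By Markov's inequality, with probability tending to 1 the sample satisfies

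$$\mathbb P_\zeta\big((X,\zeta)\text{ is not good}\big)\le e^{-sm}. \tag{10}$$

*Step 4: counting.* Fix a sample satisfying (10) and the conclusions of step 1. For each $\zeta$, form a set $\mathcal Y(\zeta)$ of assignments in all the following ways. Choose a description. Choose outputs from its lists at all but at most $m/\sqrt\omega$ of the examples, and arbitrary outputs at the rest. Then change at most the $o(sm)$ bits allowed in step 2. We have

$$|\mathcal Y(\zeta)|\le\exp\big((\lambda+o(1))nhL\big). \tag{11}$$

Let $y$ be the assignment computed on $X$ by an arbitrary network. Choose a noisy network whose hidden weight vectors and thresholds are within $3\eta$ of those of this network, and whose output layer is given by step 2. We estimate the probability, over $\zeta$, that all its hidden states agree with the true ones.

Consider one unit, with true parameters $w$ and $b$. Put $u_i=|\langle w,x_i\rangle-b|/\theta$, and let $\epsilon_i$ be as in (9). The state on example $i$ is correct with probability at least $\Phi(u_i-|\epsilon_i|)$, where $\Phi$ is the normal distribution function. Considering separately the cases $|\epsilon_i|\le L/2$ and $|\epsilon_i|>L/2$ gives

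$$-\ln\Phi(u_i-|\epsilon_i|)\le C\big(\mathbf 1[u_i\le L]+\epsilon_i^2+t^{-2}\big).$$

By step 1, the sum of these terms over $i$ is $o(nL)$. The noise is independent for different units and examples. Hence all the hidden states are correct with probability at least $e^{-o(nhL)}$.

If they are all correct and $(X,\zeta)$ is good, then $y\in\mathcal Y(\zeta)$. By (10), therefore,

$$\mathbb P_\zeta\big(y\in\mathcal Y(\zeta)\big)\ge e^{-o(nhL)},$$

uniformly in $y$. Summing over the $\Delta(X)$ possible assignments and using (11), we obtain $\ln\Delta(X)\le(\lambda+o(1))nhL$. Since $\lambda\to\frac12$ as $\delta\to0$, the theorem follows. □

The main result is now immediate.

**Theorem 5.4.** *If $s/\log h\to\infty$, $h/s\to\infty$ and $n/h\to\infty$, then both $M$ and $M_G$ equal*

$$\left(\tfrac12+o(1)\right)\frac{nh}{s}\log_2\frac hs .$$

*Proof.* Apply lemma 2.1 with blocks of length $\lfloor\log_2t\rfloor$, the last one possibly shorter. Then $p\le t$ and $q=(1+o(1))s/\log_2t$. Hence

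$$M\ge\lfloor n(h/(2q)-t)\rfloor=(\tfrac12-o(1))nt\log_2t .$$

For fixed $\epsilon>0$ and $m=\lceil(\frac12+\epsilon)nt\log_2t\rceil$, theorem 5.3 shows that $\Delta(X)/2^{sm}$ tends to zero in probability. This ratio is at most 1, so its mean also tends to zero. Thus $M\le M_G<m$ eventually. □

There is a corresponding result when some errors are tolerated on the sample. We write $H_2$ for the binary entropy function.

**Corollary 5.5.** *Fix $0<\epsilon<\frac12$, and assume the conditions of theorem 5.4. The largest $m$ such that every assignment to every $m$ points in general position can be implemented with at most a fraction $\epsilon$ of the output bits wrong is*

$$\frac{1+o(1)}{2(1-H_2(\epsilon))}\,\frac{nh}{s}\log_2\frac hs .$$

*Proof.* Each computable assignment serves at most $2^{H_2(\epsilon)sm}$ targets. So the upper bound follows from theorem 5.3.

For the lower bound, random choice gives a binary code with at most $t$ words, of length $b=(1-o(1))\log_2t/(1-H_2(\epsilon))$ and covering radius at most $\epsilon b$. Divide the outputs into blocks of length $b$, and on each block replace each target by a nearest codeword. The outputs left over can be implemented exactly, using $O(1)$ blocks of length at most $\log_2t$. Now apply lemma 2.1 with $p\le t$ and $q=(1+o(1))s/b$. □

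## 6. Conclusions

We have studied the number of examples in general position which a threshold network with one hidden layer can always store. For $s\le h\le n$, the guaranteed number of bits for each weight has order $\min\{s,\log_2(2h/s)\}$. At first, therefore, extra outputs cost only a constant factor in the number of examples stored. When $\log h\ll s\ll h\ll n$, the number of bits for each weight is asymptotically $\frac12\log_2(h/s)$. In this range a construction using only parallel pairs of hidden units is asymptotically optimal, even on Gaussian data.

This makes precise the comparison suggested in [16]. Extra outputs cannot reduce the distribution-free sample size, since they may be held constant. For fixed, sufficiently small accuracy and confidence parameters, that sample size has order $nh\log h$ in our range, by [4, 14, 16]. It exceeds the capacity by a factor of order $s\log h/\log(h/s)$.

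Three cases remain open. When $s=O(\log h)$, proposition 2.2 gives the order of $M$ but not in general its leading constant. The same is true when $h/s$ stays bounded. Finally, when $h$ is comparable with $n$, the description of the matrices $B_1$ and $B_2$ in lemma 5.2 is no longer of lower order, and we do not know whether the constant is still $\frac12$.
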